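# Distributed pairs trading on dynamic stock networks: the minimax regret rate without connectivity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online portfolio; Stock network; Mean reversion; Short selling; Distributed optimization; Minimax regret

## Abstract

Zhong, Xu, Li and Zhong proposed that trading machines communicate along the correlation network of the stocks, in order to obtain a universal mean reversion strategy with short selling. We determine what such communication can achieve when each of $m$ machines observes only its own trades. Each link carries a trade whose return is a bounded, Lipschitz, concave function of one parameter for each of its two stocks and of $d$ common parameters. We give a deterministic strategy whose regret over $T$ periods, in link-weighted log return averaged over the machines, is $O((d+\ln m)\ln T)$. The bound holds for all such returns and every sequence of symmetric doubly stochastic weight matrices, connected or not. For $T\ge 256(d+\log_2 m)^4$, even a central planner cannot improve this worst-case rate. The rate becomes unattainable if trades may involve three stocks, or if a deterministic machine must use one value for its stock on all its links.

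## 1. Introduction

An online portfolio strategy is universal if its average log return approaches that of the best fixed rule chosen in hindsight (Cover, 1991). Mean reversion strategies, which buy recent losers and sell recent winners, perform well on many datasets but usually come without this guarantee. Most of them also exclude short positions and make little use of the relations between stocks.

Zhong et al. (2024) addressed these issues together. Their distributed mean reversion (DMR) strategy runs on several trading machines, whose communication network is copied in each period from the stock correlation network. Thus the market decides who can talk to whom. This unusual design raises three questions.

1. Every DMR machine sees the whole market and has the same objective. Does the stock network carry enough information when each machine sees only its own trades?
2. The analysis of DMR assumes a stochastic price model and a network that is connected over every window of a fixed length. An investor controls neither. Can both assumptions be removed?
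3. What is the best possible regret, and how does it grow with the size of the network?

We answer these questions for long–short trades placed on the links of the network, with bounded returns. The benchmark is the best trading rule in hindsight. A rule has one parameter per stock, such as the level to which its price reverts, and $d$ common parameters. This benchmark differs from that of Zhong et al., which is a single constant rebalanced portfolio of all the stocks.

For $d=0$, two standard methods apply. Gradient descent gives regret $O(\sqrt T)$ per machine. A separate Newton learner on every link gives $O(m\ln T)$, since a machine may meet $m-1$ partners. We prove the following under Assumptions 4.1 and 4.2.

1. With one exchange of messages per period, the average regret per machine is $O((d+\ln m)\ln T)$ (Theorem 4.2). No connectivity, spectral gap or price distribution is needed.
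2. For $T\ge256(d+\log_2m)^4$, a planner who sees all trades has worst-case regret of the same order (Theorem 5.1). In the minimax sense, restricting communication to the stock network therefore costs only a constant factor.
3. For large $m$ and $T\ge m$, trades in three stocks force regret $\Omega(\ln^2m\ln T)$, and with six stocks no power of $\ln m$ suffices (Theorem 5.2). For $T\ge m^4$, deterministic machines that use one value on all their links can be forced to have regret $\Omega(m\ln T)$ (Proposition 5.1).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the model, the strategy and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

There are $m\ge2$ stocks, indexed by $V=\{1,\dots,m\}$, and $T\ge2$ periods. Machine $i$ is attached to stock $i$. A trading rule is a vector
$$w=(\theta,\kappa)\in\Theta=[-1,1]^{m+d},$$
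where $\theta_i$ belongs to stock $i$ and $\kappa\in\mathbb R^d$, $d\ge0$, is common to all stocks. The coordinate vectors are $e_i$. For a symmetric matrix $M$ we write $M[w]=w^\top Mw$, and we identify matrices with their quadratic forms. The semidefinite order is $\preceq$.

If $M$ is positive definite, then
$$g^\top M^{-1}g=\max_{w\neq0}\frac{(g\cdot w)^2}{M[w]}=1-\frac{\det(M-gg^\top)}{\det M}.\tag{1}$$
A positive definite form on $\mathbb R^{m+d}$ has a unique decomposition
$$M[(\theta,\kappa)]=B(M)[\theta+G(M)\kappa]+S(M)[\kappa].\tag{2}$$
Here $B(M)$ is the upper left $m\times m$ block, $S(M)$ is its Schur complement, and $\det M=\det B(M)\det S(M)$. Since $S(M)[\kappa]=\min_\theta M[(\theta,\kappa)]$, the map $S$ is monotone and concave. So is $\Psi(M)=\ln\det S(M)$. For $d=0$ we put $\Psi=0$.

The entropy of a probability vector $p$ on $V$ is $H(p)\in[0,\ln m]$. For $\eta\in[0,1]$ and $\bar p=(1-\eta)p+\eta p'$,
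$$H(\bar p)-(1-\eta)H(p)-\eta H(p')\ge\tfrac12\eta(1-\eta)\|p-p'\|_1^2.\tag{3}$$
Indeed, the left side equals $(1-\eta)\mathrm{KL}(p\|\bar p)+\eta\,\mathrm{KL}(p'\|\bar p)$, and Pinsker's inequality applies to both terms.

## 3. Literature review and related work

### 3.1. Online portfolio strategies

Cover (1991) constructed the universal portfolio, and Ordentlich and Cover (1998) found the minimax regret for a single long-only investor. Cover and Ordentlich (1998) allowed short sales and margin. The online Newton step (Agarwal et al., 2006; Hazan et al., 2007) has logarithmic regret when gradients are bounded. We use its quadratic bound and its form of update.

Representative mean reversion strategies are those of Li et al. (2012, 2015). Pairs trading (Gatev et al., 2006) applies mean reversion to the spread between two related stocks.

### 3.2. Complex network of stocks

Correlation networks were popularized by Mantegna (1999) and used for portfolio choice by Peralta and Zareei (2016), among others. The idea of using such a network as a communication graph is due to Zhong et al. (2024). Our upper bound does not depend on how the network is built.

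### 3.3. Distributed optimization for a multi-agent system

DMR follows the projected subgradient method of Ram et al. (2010). The closest logarithmic regret bound is that of Qiu et al. (2026). For $m$ agents on a fixed connected graph, with exp-concave losses in dimension $n$, they prove regret $O(mn(1-\sigma_2)^{-1/2}\ln^2T)$, where $1-\sigma_2$ is the spectral gap. They charge each agent for the losses of all agents, and show that the dependence on the gap is then unavoidable. In our model each trade is charged at the parameters actually used for it, and the trades are coupled through the benchmark.

Elo ratings also use updates between pairs. Olesker-Taylor and Zanetti (2024) analyze them for random matches, with rates that depend on a spectral gap. Tang et al. (2025) treat them as online gradient descent.

Several ingredients of our proofs have precedents.

- Combining information matrices without double counting is standard in sensor fusion (Julier & Uhlmann, 1997; Xiao et al., 2005).
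- Entropy growth is used to compare random walks from neighboring vertices by Benjamini et al. (2015). Our estimate (14) is in the spirit of Markov type (Ball, 1992).
- Our planner lower bounds combine the mutual information argument of universal coding (Davisson, 1973) with real versions of known locally decodable codes: the Hadamard, Reed–Muller and matching vector codes (see Katz & Trevisan, 2000; Efremenko, 2012).

The new step is Lemma 4.1. It divides curvature between two machines, for arbitrary gradient coefficients and without knowledge of their future partners.

## 4. Model setup

Section 4.1 describes the market and the regret. Section 4.2 gives the strategy, and Section 4.3 proves the upper bound.

### 4.1. Dynamic stock network and link trades

In period $t$ the network has a weight matrix $A(t)=(a_{ij}(t))$. A *link* is a pair $\{i,j\}$ with $a_{ij}(t)>0$, and $i=j$ is allowed. The period has three steps.

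1. Machine $i$ learns row $i$ of $A(t)$ and sends one message to its neighbors.
2. The two ends of each link choose a common rule $y_{ij}(t)=y_{ji}(t)\in\Theta$ and trade by it.
3. They observe the return function $R_{ij,t}=R_{ji,t}:\Theta\to\mathbb R$ of that link.

**Assumption 4.1.** Each $A(t)$ is symmetric and doubly stochastic.

The matrices of Zhong et al. (2024) satisfy this once the stocks outside their sub-network are given loops of weight one.

**Assumption 4.2.** Each $R_{ij,t}$ is concave, depends only on $(\theta_i,\theta_j,\kappa)$, and satisfies $|R_{ij,t}|\le1/2$. At every point of $\Theta$ it has a supergradient $\nabla R_{ij,t}$, supported on these coordinates, with $\ell_1$ norm at most $1/2$.

This is a limit on leverage. For affine returns the last condition follows from the others. We give two examples, in which $x_i$ is the relative price of stock $i$ and unused capital stays in cash.

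*Constant rebalancing with short selling.* Hold the fractions $\theta_i$ and $\theta_j$ in the two stocks. Then $R=\theta_i(x_i-1)+\theta_j(x_j-1)$. The assumption holds if prices move by at most 25% per period.

*Mean reversion.* Let $P_i$ be the current scaled log price and $\varrho$ a hedge ratio. Let $\psi\in\mathbb R^d$ contain signals, such as the gaps between the spread and its moving averages. Hold $b$ in stock $i$ and $-\varrho b$ in stock $j$, where
$$b=\chi\big[(\theta_i-P_i)-\varrho(\theta_j-P_j)+\kappa\cdot\psi\big].$$
Here $\theta_i$ is the level to which stock $i$ is expected to revert. With a round-trip cost rate $\gamma\ge0$,
$$R=b\big[(x_i-1)-\varrho(x_j-1)\big]-\gamma(1+|\varrho|)|b|.$$
The assumption holds for bounded data and a small enough leverage $\chi$. Hedge ratios and signals may change arbitrarily between links and periods.

The score of machine $i$ is
$$W_i=\sum_{t=1}^T\sum_j a_{ij}(t)\ln\big(1+R_{ij,t}(y_{ij}(t))\big).$$
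If the machine has one partner per period, this is its log-cumulative wealth. In general it is its expected log-cumulative wealth when it places its capital on a link drawn from its row of $A(t)$. Let $W_i(w)$ be the same score when all trades use $w$. The regret is
$$\mathrm{Reg}_T=\max_{w\in\Theta}\frac1m\sum_{i\in V}\big(W_i(w)-W_i\big).\tag{4}$$
A strategy is universal if the worst-case value of $\mathrm{Reg}_T/T$ tends to zero.

### 4.2. Distributed Newton trading strategy

Each trade creates curvature, which permits smaller Newton steps later. Curvature can be counted only once in the regret, so the machines must divide it. Each machine keeps a ledger that describes its share.

Put
$$N=\lceil4\ln m\rceil\ge3,\qquad L=2\lceil\log_2T\rceil,\qquad K=5\ln m+1.$$
A *level* is a multiple $s$ of $1/N$ with $|s|\le L$. A *ledger* $\sigma$ consists of a *reserve* $c\ge1$ and an entry $(p_s,\rho_s)$ for each level. Here $p_s$ is a probability vector on $V$, and $\rho_s\in\mathbb R^m$ vanishes wherever $p_s$ does. Ledgers form a convex set. Define
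$$q_i(p,\rho)[\theta]=\sum_{v:\,p(v)>0}p(v)\Big(\theta_i-\frac{\rho(v)}{p(v)}\theta_v\Big)^2+(\theta_i-\rho\cdot\theta)^2,\tag{5}$$
$$Q_i(\sigma)[\theta]=\frac{\|\theta\|_2^2}{m}+c\,\theta_i^2+\frac1N\sum_s2^sq_i(p_s,\rho_s)[\theta],$$
$$\Phi(\sigma)=K\ln c+\frac1N\sum_sH(p_s).$$

For fixed $\theta$, both terms of (5) are convex in $(p,\rho)$; for the first, use the convexity of $\rho(v)^2/p(v)$. Hence $Q_i$ is convex in $\sigma$. Also $\Phi$ is concave and $q_i(e_i,e_i)=0$.

An entry relates stock $i$ to reference stocks drawn from $p_s$, with precision $2^s$. If two machines share many references, they can eliminate them and obtain curvature for their own pair. Otherwise they mix their entries. Mixing raises the entropy, which cannot exceed $\ln m$ in any entry.

**Algorithm 1: Distributed Newton trading (DNT).**

*Initialize.* Machine $i$ holds an estimate $w_i=0$, a ledger $\sigma_i$ with $c=1$ and all entries $(e_i,e_i)$, and the block diagonal matrix $M_i=\mathrm{diag}(Q_i(\sigma_i),I_d)$.

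*In each period,* machine $i$ sends $(w_i,M_i,\sigma_i)$ to its neighbors. Both ends of each link $\{i,j\}$ perform steps 1–4, resolving all choices by the same fixed rule.

1. Trade by
$$y_{ij}=\arg\min_{w\in\Theta}\big\{M_i[w-w_i]+M_j[w-w_j]\big\}.$$
2. Compute $\nabla R_{ij}(y_{ij})/(1+R_{ij}(y_{ij}))$. Set to zero each stock coordinate of absolute value below $1/T$. Call the result $g_{ij}$, and let $h\in\mathbb R^m$ be its stock part.
3. Put
$$M_{ij}=M_i+M_j+g_{ij}g_{ij}^\top,\qquad w_{ij}=y_{ij}+\tfrac52M_{ij}^{-1}g_{ij}.$$
4. Obtain ledgers $\sigma_{i|j},\sigma_{j|i}$ from $\sigma_i,\sigma_j,h$ by Lemma 4.1. Put
$$M_{i|j}[(\theta,\kappa)]=Q_i(\sigma_{i|j})[\theta+G(M_{ij})\kappa]+\tfrac12S(M_{ij})[\kappa],$$
and define $M_{j|i}$ in the same way.

*At the end of the period,* machine $i$ moves to the state
$$\sigma_i^+=\sum_ja_{ij}\sigma_{i|j},\qquad M_i^+=\sum_ja_{ij}M_{i|j},\qquad w_i^+=(M_i^+)^{-1}\sum_ja_{ij}M_{i|j}w_{ij}.\tag{6}$$

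The matrices $M_i$, $M_{ij}$ and $M_{i|j}$ are positive definite, and $\|g_{ij}\|_1\le1$. A message contains $O((m+d)^2+m\ln m\ln T)$ real numbers. Each link requires one convex quadratic program and a number of further operations polynomial in $m$, $d$ and $\ln T$.

### 4.3. Regret analysis

Lemma 4.1 constructs the exchange of ledgers. Theorem 4.1 uses it to bound the total size of the Newton steps. Theorem 4.2 turns that bound into a regret guarantee.

**Lemma 4.1.** *Let $\sigma_i,\sigma_j$ be ledgers. Let $h\in\mathbb R^m$ be supported on $\{i,j\}$, with each nonzero coordinate of absolute value in $[1/T,1]$. Put $P=Q_i(\sigma_i)+Q_j(\sigma_j)+hh^\top$. One can construct ledgers $\sigma_{i|j},\sigma_{j|i}$, equal if $i=j$, such that neither reserve grows by more than $2$ and*
$$Q_i(\sigma_{i|j})+Q_j(\sigma_{j|i})\preceq P,\tag{7}$$
$$h^\top P^{-1}h\le640\,\Delta\Phi+64/T^2,\tag{8}$$
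*where $\Delta\Phi=\Phi(\sigma_{i|j})+\Phi(\sigma_{j|i})-\Phi(\sigma_i)-\Phi(\sigma_j)$.*

**Proof.** Write $\lambda=h^\top P^{-1}h$. By (1), $\lambda\le1$. We will use
$$\ln(1+z/2)\ge0.4\min\{1,z\}\qquad(z\ge0).\tag{9}$$

Suppose first that $h$ has at most one nonzero coordinate, say $h=h_ie_i$. This includes the case $i=j$. Add $h_i^2/2$ to the reserve $c_i$ and change nothing else. Then (7) holds. Also $\lambda\le\min\{1,h_i^2/c_i\}\le2.5\,\Delta\Phi$ by (1) and (9).

From now on $i\ne j$ and $h_i,h_j\ne0$. Write $\alpha=h_i\theta_i$ and $\beta=-h_j\theta_j$, so that $h\cdot\theta=\alpha-\beta$.

*Step 1: align the levels.* An *index* is a multiple $u$ of $1/N$ in $[0,L]$. Pair the entry $(p,\rho)$ of machine $i$ at level
$$s(u)=u+\lceil N\log_2h_i^2\rceil/N$$
with the entry $(p',\rho')$ of machine $j$ at the level $s'(u)$ defined likewise from $h_j$. These levels exist because $2^{-L}\le h_i^2,h_j^2\le1$. Distinct indices give distinct levels. The numbers $\omega=2^{s(u)}/h_i^2$ and $\omega'=2^{s'(u)}/h_j^2$ lie in $[2^u,2^{u+1/N})$.

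For fixed $\theta$, define the random variables
$$X=h_i\frac{\rho(v)}{p(v)}\theta_v\quad(v\sim p),\qquad Y=-h_j\frac{\rho'(v)}{p'(v)}\theta_v\quad(v\sim p').$$
The two entries contribute $\Pi_u/N$ to $P$, where
$$\Pi_u[\theta]=\omega\big(\mathbb E(\alpha-X)^2+(\alpha-\mathbb EX)^2\big)+\omega'\big(\mathbb E(\beta-Y)^2+(\beta-\mathbb EY)^2\big).\tag{10}$$

Call $u$ *separated* if $\sum_v\min\{p(v),p'(v)\}<1/2$, that is, if $\|p-p'\|_1>1$. Let $u^*$ be the $N$th smallest separated index. If there are fewer than $N$, let $u^*=L$. Put $\varepsilon=32\cdot2^{-u^*}$.

*Step 2: use the shared references.* This step applies when $\varepsilon<1$, so that $u^*>5$. The interval $[u^*-2,u^*)$ contains $2N$ indices, of which at most $N-1$ are separated. Choose a set $U$ of $N$ of them that are not separated, and put $\Pi=\frac1N\sum_{u\in U}\Pi_u$.

Take $u\in U$ and a stock $v$ in the support of both $p$ and $p'$. The pair of values of $X$ and $Y$ at $v$ is $\theta_v$ times a vector of $\mathbb R^2$ that does not depend on $\theta$. Let $n_{u,v}$ be a unit vector orthogonal to that vector. At $v$ we have
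$$(\alpha-X)^2+(\beta-Y)^2\ge\big(n_{u,v}\cdot(\alpha,\beta)\big)^2.$$
Hence $\Pi[\theta]\ge Z[(\alpha,\beta)]$, where
$$Z=\frac1N\sum_{u\in U}2^u\sum_v\min\{p(v),p'(v)\}\,n_{u,v}n_{u,v}^\top.$$

The $2\times2$ matrix $Z$ has trace at least $2^{u^*-3}$. Its largest eigenvalue is therefore at least $2^{u^*-4}=2/\varepsilon$. Let $(n_1,n_2)$ be a corresponding unit eigenvector. By symmetry between the two machines, assume $|n_2|\ge|n_1|$. Put
$$\ell(\theta)=-(n_1\alpha+n_2\beta)/n_2,\qquad\zeta=h_i(1+n_1/n_2).$$
Then
$$h\cdot\theta=\ell(\theta)+\zeta\theta_i,\qquad\ell(\theta)^2\le\varepsilon\,\Pi[\theta],\qquad|\zeta|\le2.\tag{11}$$
Since $P[\theta]\ge\Pi[\theta]+c_i\theta_i^2$, the Cauchy–Schwarz inequality and (1) give
$$\lambda\le\varepsilon+\zeta^2/c_i.\tag{12}$$

*Step 3: update the ledgers.* There are three cases.

**Case A: $\varepsilon<1$ and $\zeta^2/c_i>\varepsilon$.** Add $\zeta^2/2\le2$ to $c_i$. For each $u\in U$, replace the two paired entries by
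$$(1-\varepsilon)(p,\rho)+\varepsilon(e_i,e_i)\quad\text{and}\quad(1-\varepsilon)(p',\rho')+\varepsilon(e_j,e_j).$$
By convexity and (11), $Q_i[\theta]+Q_j[\theta]$ increases by at most
$$\tfrac12\zeta^2\theta_i^2-\varepsilon\Pi[\theta]\le(h\cdot\theta)^2+\ell(\theta)^2-\varepsilon\Pi[\theta]\le(h\cdot\theta)^2.$$
This proves (7).

Let $z=\min\{1,\zeta^2/c_i\}>\varepsilon$. Each of the $2N$ changed entries loses at most $\varepsilon\ln m$ in entropy. By (9),
$$\Delta\Phi\ge0.4Kz-2\varepsilon\ln m\ge0.4z.$$
By (12) and $\lambda\le1$, we have $\lambda\le2z\le5\Delta\Phi$.

Outside Case A we have
$$\lambda\le2\varepsilon.\tag{13}$$
This follows from (12) if $\varepsilon<1$, and from $\lambda\le1$ otherwise.

**Case B: Case A fails and fewer than $N$ indices are separated.** Change nothing. Here $u^*=L$, so (13) gives $\lambda\le64/T^2$.

**Case C: Case A fails and at least $N$ indices are separated.** For each of the $N$ smallest separated indices, put $\eta=1/(4\omega)$ and $\eta'=1/(4\omega')$. Both are at most $1/4$. Replace the paired entries by
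$$(1-\eta)(p,\rho)+\eta\Big(p',-\frac{h_j}{h_i}\rho'\Big)\quad\text{and}\quad(1-\eta')(p',\rho')+\eta'\Big(p,-\frac{h_i}{h_j}\rho\Big).$$

Let $\delta=\mathbb EX-\mathbb EY$. By convexity of the first term of (5), the two expected squares in (10), with their weights, increase in total by at most
$$\tfrac14\big(\mathbb E(\alpha-Y)^2-\mathbb E(\alpha-X)^2+\mathbb E(\beta-X)^2-\mathbb E(\beta-Y)^2\big)=\tfrac12(\alpha-\beta)\delta.$$
The new means are $\mathbb EX-\eta\delta$ and $\mathbb EY+\eta'\delta$. So the other two terms of (10) increase by exactly
$$\tfrac12\delta(\alpha-\beta-\delta)+\tfrac14(\eta+\eta')\delta^2.$$
The increase of $\Pi_u[\theta]$ is thus at most
$$(\alpha-\beta)\delta-\tfrac38\delta^2\le(\alpha-\beta)^2.\tag{14}$$
There are $N$ such indices, each of weight $1/N$. This proves (7).

Let $\eta_0=2^{-u}/4$. Both $\eta$ and $\eta'$ lie in $[2^{-1/N}\eta_0,\eta_0]$. By (3) and separation, the sum of the two entropies increases by at least
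$$\tfrac38(\eta+\eta')-|\eta-\eta'|\ln m\ \ge\ \Big(\tfrac34\,2^{-1/3}-\frac{\ln2\,\ln m}{N}\Big)\eta_0\ \ge\ 0.4\,\eta_0.$$
Since $u\le u^*$, we get $\Delta\Phi\ge2^{-u^*}/10=\varepsilon/320$. Now (13) proves (8). ∎

The lemma charges every Newton step to an increase in a concave potential. Concavity allows these charges to be added over an arbitrary network. Write $\Lambda_{ij}=g_{ij}^\top M_{ij}^{-1}g_{ij}$.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, every link in every period satisfies*
$$M_{i|j}+M_{j|i}\preceq M_{ij}.\tag{15}$$
*Moreover, for an absolute constant $C_1$,*
$$\frac1m\sum_{t=1}^T\sum_{i,j}a_{ij}(t)\Lambda_{ij}(t)\le C_1(d+\ln m)\ln T.\tag{16}$$

**Proof.** We always have $B(M_i)\succeq Q_i(\sigma_i)$. This holds initially, and convexity gives
$$B(M_i^+)=\sum_ja_{ij}Q_i(\sigma_{i|j})\succeq Q_i(\sigma_i^+).$$
Hence $B(M_{ij})\succeq P$, with $P$ as in Lemma 4.1. Together with (2) and (7), this proves (15).

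Put $\delta=\Psi(M_{ij})-\Psi(M_i+M_j)\ge0$. Applying (1) to $M_{ij}$ and to $B(M_{ij})$ gives
$$1-\Lambda_{ij}=\big(1-h^\top B(M_{ij})^{-1}h\big)e^{-\delta}.$$
Therefore $\Lambda_{ij}\le h^\top P^{-1}h+\delta$.

Both $M_{i|j}$ and $M_{j|i}$ have Schur complement $S(M_{ij})/2$. By concavity of $\Psi$,
$$\delta=\Psi\Big(\frac{M_{ij}}2\Big)-\Psi\Big(\frac{M_i+M_j}2\Big)\le\tfrac12\big(\Psi(M_{i|j})+\Psi(M_{j|i})-\Psi(M_i)-\Psi(M_j)\big).$$
Let $\Gamma_i=640\,\Phi(\sigma_i)+\frac12\Psi(M_i)$, and define $\Gamma_{i|j}$ and $\Gamma_i^+$ likewise. By (8),
$$\Lambda_{ij}\le\Gamma_{i|j}+\Gamma_{j|i}-\Gamma_i-\Gamma_j+64/T^2.$$
Concavity and (6) give $\sum_ja_{ij}\Gamma_{i|j}\le\Gamma_i^+$. Assumption 4.1 then yields
$$\sum_{i,j}a_{ij}\Lambda_{ij}\le2\sum_i(\Gamma_i^+-\Gamma_i)+64m/T^2.\tag{17}$$

Initially $\Gamma_i=0$. After $T$ periods each reserve is at most $1+2T$, so
$$\Phi(\sigma_i)\le K\ln(1+2T)+(2L+1)\ln m=O(\ln m\ln T).$$
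By (6) and (15),
$$\sum_iM_i^+\preceq\sum_iM_i+\tfrac12\sum_{i,j}a_{ij}g_{ij}g_{ij}^\top.$$
A Schur complement is at most the lower right block. At the end we therefore have $\sum_i\operatorname{tr}S(M_i)\le md+mT/2$. For $d\ge1$, Jensen's inequality over these $md$ eigenvalues gives $\sum_i\Psi(M_i)\le md\ln(1+T)$, and for $d=0$ this is trivial. Summing (17) over the periods proves (16). ∎

It remains to relate the Newton steps to wealth. Inequality (15) ensures that no curvature is used twice.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For all $m\ge2$, $d\ge0$ and $T\ge2$, and all networks and returns satisfying Assumptions 4.1 and 4.2, DNT has*
$$\mathrm{Reg}_T\le C(d+\ln m)\ln T.$$

**Proof.** We first note that
$$\ln(1+z)\le z-z^2/5\qquad(-1<z\le2).\tag{18}$$
The right side minus the left has derivative $z(3-2z)/(5(1+z))$, vanishes at $0$, and is positive at $2$.

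Fix $w\in\Theta$, a period and a link. Put $z=g_{ij}\cdot(w-y_{ij})$. Let $z_0$ be the same product before the small coordinates are set to zero. Then $z,z_0\in[-2,2]$ and $|z-z_0|\le4/T$. Concavity of $R=R_{ij,t}$ gives
$$0<\frac{1+R(w)}{1+R(y_{ij})}\le1+z_0.$$
The right side of (18) is $2$-Lipschitz on $[-2,2]$, so
$$\ln(1+R(w))-\ln(1+R(y_{ij}))\le z-z^2/5+8/T.\tag{19}$$

Let $F_i=\frac15M_i[w-w_i]$ and $F_{i|j}=\frac15M_{i|j}[w-w_{ij}]$. The point $y_{ij}$ minimizes a nonnegative quadratic function over the convex set $\Theta$. Its first-order optimality condition gives
$$F_i+F_j\ge\tfrac15(M_i+M_j)[w-y_{ij}].$$
Completing the square and using (15), we obtain
$$\begin{aligned}F_i+F_j-z+z^2/5&\ge\tfrac15M_{ij}[w-y_{ij}]-g_{ij}\cdot(w-y_{ij})\\&=\tfrac15M_{ij}[w-w_{ij}]-\tfrac54\Lambda_{ij}\\&\ge F_{i|j}+F_{j|i}-\tfrac54\Lambda_{ij}.\end{aligned}\tag{20}$$

As a function of $w\in\mathbb R^{m+d}$, the sum $\sum_ja_{ij}F_{i|j}$ is nonnegative, has quadratic part $M_i^+/5$, and is minimized at $w_i^+$. It is therefore at least $F_i^+=\frac15M_i^+[w-w_i^+]$.

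Combine (19) and (20), multiply by $a_{ij}$, and sum over $i,j$. The advantage of $w$ in this period is at most
$$2\sum_i(F_i-F_i^+)+\tfrac54\sum_{i,j}a_{ij}\Lambda_{ij}+8m/T.$$
Initially $F_i\le(d+2)/5$, and $F_i$ is never negative. Summing over the periods and applying Theorem 4.1 gives
$$\mathrm{Reg}_T\le\tfrac25(d+2)+\tfrac54C_1(d+\ln m)\ln T+8.\qquad∎$$

The horizon need not be known. Restarting with horizons $2^{2^k}$, $k=0,1,\dots$, changes only $C$, because their logarithms grow geometrically. This gives a single universal strategy.

The proof also applies outside finance. Suppose each link has a differentiable $\alpha$-exp-concave loss $f(\theta_i,\theta_j,\kappa)$ with $\|\nabla f\|_1\le G_0$, and put $\beta=\min\{\alpha,1/G_0\}$. Concavity of $e^{-\beta f}$ gives (19) for the difference $\beta(f(y_{ij})-f(w))$, when step 2 uses $-\beta\nabla f$. The regret bound then holds with $C/\beta$ in place of $C$.

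## 5. Optimality and sensitivity to the model

We first show that the rate of Theorem 4.2 is optimal. We then examine two features of the model: the number of stocks in a trade, and the freedom to use different values on different links.

### 5.1. Comparison with a central planner

A *central planner* sees the whole network and all past return functions, chooses all trades, and may randomize.

It is convenient to allow larger trades at once. In a *$q$-basket market*, the machines are partitioned in each period into baskets of size at most $q$. Each basket makes one trade, and all its members earn the return. Assumption 4.2 applies with the coordinates of the basket in place of $\theta_i,\theta_j$, and regret is defined by (4). For $q=2$ this is the model of Section 4.1 with symmetric permutation matrices.

**Lemma 5.1.** *Let $f_1,\dots,f_D\in\Theta$, $\nu,\varphi\in(0,1]$ and $T\ge D$. Suppose that for each $l$ there are disjoint baskets of size at most $q$ that cover at least $\varphi m$ machines. Suppose each such basket $I$ has a vector $g_I$, supported on its own and the common coordinates, with*
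$$\|g_I\|_1\le1,\qquad g_I\cdot f_l=\nu,\qquad g_I\cdot f_{l'}=0\quad(l'\ne l).$$
*Then for every central planner, some $q$-basket market with affine returns forces*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\varphi D}{2}\ln\frac{\nu^2T}{40D^3}.$$

**Proof.** Draw $c_1,\dots,c_D$ independently and uniformly from $[-1/D,1/D]$. Put $w=\sum_lc_lf_l\in\Theta$ and $\mu_l=\nu c_l/2$.

Use $D$ phases of $n=\lfloor T/D\rfloor\ge T/(2D)$ periods. In each period of phase $l$, draw a sign $\xi_t$ with mean $\mu_l$, independently given the $c_l$. Give each basket $I$ of the $l$th family the return $R(y)=\xi_t\,g_I\cdot y/2$. All other returns are zero. The rule $w$ earns $\mu_l\xi_t$ on each of these baskets.

Fix a phase $l$ and one of its baskets. Condition on the earlier phases and on the planner's random seed, which are independent of $\mu_l$. The planner earns $z_t\xi_t$, where $z_t\in[-1/2,1/2]$ depends only on the earlier signs of the phase. Thus $\prod_t(1+z_t\xi_t)/2$ is a probability distribution on sign sequences, and it does not depend on $\mu_l$.

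The expected advantage of $w$ on this basket is the average divergence of the true law of the signs from this distribution. It is therefore at least the mutual information between $\mu_l$ and the signs, and in particular it is nonnegative.

The differential entropy of $\mu_l$ is $\ln(\nu/D)$. The sample mean estimates $\mu_l$ with mean squared error at most $1/n$, so the conditional entropy is at most $\frac12\ln(2\pi e/n)$. The mutual information is thus at least
$$\frac12\ln\frac{n\nu^2}{2\pi eD^2}\ge\frac12\ln\frac{\nu^2T}{40D^3}.$$
Sum over the phases and the covered machines. Some realization of the market attains the average. ∎

**Theorem 5.1.** *Let $m\ge2$, $d\ge0$ and $T\ge256(d+\log_2m)^4$. For every central planner there are networks and returns satisfying Assumptions 4.1 and 4.2 with*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac1{48}(d+\ln m)\ln T.$$
*In this range the minimax regret therefore has order $(d+\ln m)\ln T$, both for central planners and for distributed strategies.*

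**Proof.** Let $k=\lfloor\log_2m\rfloor$ and $D=\max\{k,d\}$. Then $D\ge(d+\ln m)/3$ and $40D^3\le T^{3/4}$.

If $D=k$, identify $2^k$ of the machines with $\{-1,1\}^k$. Let $f_l$ have the value $z_l$ at machine $z$ and be zero elsewhere. Pair each $z$ having $z_l=1$ with the point $z'$ obtained by changing that sign, and put $g_I=(e_z-e_{z'})/2$. Lemma 5.1 applies with $\nu=1$ and $\varphi=1/2$.

If $D=d$, use singleton baskets and take $f_l=g_I=e_{m+l}$. The lemma applies with $\nu=\varphi=1$.

In both cases the regret is at least $(D/16)\ln T$. Theorem 4.2 gives the matching upper bound. ∎

### 5.2. Number of stocks in a trade

The next theorem shows that no strategy extends Theorem 4.2 to larger trades.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, for $d=0$, all sufficiently large $m$ and all $T\ge m$, every central planner has worst-case expected regret at least*

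1. *$c\ln^2m\,\ln T$ in 3-basket markets;*
2. *$\exp\big(c(\ln\ln m)^2/\ln\ln\ln m\big)\ln T$ in 6-basket markets.*

**Proof.** (1) Let $k=\lfloor\log_3m\rfloor$, and identify $3^k$ machines with $\{-1,0,1\}^k$. For $a<b$, put $f_{ab}(z)=z_az_b$. Let $s\in\mathbb R^k$ have ones in positions $a,b$ and zeros elsewhere. Use the baskets $I=\{z-s,z,z+s\}$ with $z_a=z_b=0$, and put
$$g_I=(e_{z-s}-2e_z+e_{z+s})/4.$$
These baskets are disjoint and cover $3^{k-1}\ge m/9$ machines. We have $g_I\cdot f_{ab}=1/2$. Every other $f_{a'b'}$ is affine along $I$, so its product with $g_I$ is zero. Apply Lemma 5.1 with $D=\binom k2$, $\nu=1/2$ and $\varphi=1/9$.

(2) We use the following theorem of Grolmusz (2000). For some $c'>0$ and all large $k$, there are at least $\exp(c'\ln^2k/\ln\ln k)$ subsets of a $k$-element set whose sizes are divisible by $6$ and whose pairwise intersection sizes are not.

Let $k=\lfloor\log_6m\rfloor$. Take $D=\lceil\exp(c'\ln^2k/\ln\ln k)\rceil$ such sets, with indicator vectors $v_l\in\mathbb Z_6^k$. Identify $6^k$ machines with $\mathbb Z_6^k$ and put $f_l(z)=\cos(\pi\,v_l\cdot z/3)$. The baskets of the $l$th family are the cosets of the subgroup generated by $v_l$. Each has six members.

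Since $v_l\cdot v_l=0$, the function $f_l$ has a constant value $\tau$ on such a coset $I$, and $|\tau|\ge1/2$. For $l'\ne l$ we have $v_{l'}\cdot v_l\ne0$, so $f_{l'}$ sums to zero over $I$. Put $g_I=\mathbf 1_I/(12\tau)$ and apply Lemma 5.1 with $\nu=1/2$ and $\varphi=1/6$.

In both parts $D=m^{o(1)}$. For large $m$, the logarithm in Lemma 5.1 is therefore at least $\frac12\ln T$, and the stated bounds follow. ∎

### 5.3. One value for all links

A DNT machine may assign different values to its own stock on different links. Suppose instead that machine $i$ must choose a single number $y_i(t)\in[-1,1]$, from its observations and messages, and that all its links use this number for $\theta_i$. Call such a strategy *single-valued*. The restriction is costly even on a fixed connected network.

**Proposition 5.1.** *Let $d=0$, $m\ge12$ and $T\ge m^4$. Let the network be the fixed path with $a_{j,j+1}=a_{j+1,j}=a_{11}=a_{mm}=1/2$. For every deterministic single-valued strategy, some affine returns satisfying Assumption 4.2 force $\mathrm{Reg}_T\ge c\,m\ln T$, where $c>0$ is an absolute constant.*

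**Proof.** Let $n=\lfloor m/6\rfloor$, and use $J=\lfloor T/n\rfloor$ blocks of $n$ periods. Put $\delta_k=1/(k+8n^2)$ and $\mu_0=0$. If $|\mu_{k-1}|<1/(2n)$, let $\mu_k=\mu_{k-1}\pm\delta_k$ with a fresh fair sign. Otherwise let $\mu_k=\mu_{k-1}$.

This martingale satisfies $|\mu_k|\le1/n$ and $\mathbb E(\mu_J-\mu_k)^2\le\delta_k$ for $0\le k\le J$. By Chebyshev's inequality, it stops by block $J$ with probability at most $1/2$.

Call the $n$ links $\{j,j+1\}$ with $2n+2\le j\le3n+1$ *central*. In block $k$, put $o_j=\mu_k$ on central links and $o_j=0$ on the others. Give link $\{j,j+1\}$ the return
$$R(\theta)=-\tfrac16\operatorname{sign}(y_{j+1}-y_j-o_j)\,(\theta_{j+1}-\theta_j-o_j).$$
Loops and leftover periods have return zero. In each period of block $k$, the total score of the strategy is at most
$$-\tfrac16\sum_j|y_{j+1}-y_j-o_j|\le-\tfrac16|y_m-y_1-n\mu_k|.$$

Information travels at most two links per period, one through messages and one through returns. Both ends of the path are at least $2n$ links from the central links. During block $k$, the values $y_1$ and $y_m$ therefore depend only on $\mu_0,\dots,\mu_{k-1}$. The expected score in each period is thus at most $-n\delta_k/12$.

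Compare with the rule that has $\theta_1=0$, increments $\mu_J$ on central links, and increments zero elsewhere. It lies in $\Theta$. Its return on a central link has mean zero, by the martingale property, and second moment at most $\delta_k/36$. Its other returns vanish. Since $\ln(1+R)\ge R-R^2$ for $|R|\le1/2$, its expected score in each period is at least $-n\delta_k/36$. Hence
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{n^2}{18m}\sum_{k=1}^J\delta_k\ge\frac{n^2}{18m}\ln\frac{T}{9n^3}\ge\frac{n^2}{72m}\ln T.$$
Finally $n\ge m/12$, and some realization attains the average. ∎

## 6. Conclusions

For pair trades with bounded, Lipschitz, concave returns, machines that communicate only along a symmetric doubly stochastic stock network attain regret $O((d+\ln m)\ln T)$. This is also the minimax rate of a central planner once $T\ge256(d+\log_2m)^4$. Connectivity plays no role.

Within this model, the result bears on the two questions left by Zhong et al. (2024), on network size and step size. The worst-case cost of learning grows only logarithmically with the size of the network. A rate-optimal matrix step can be computed locally, with no network parameter to tune.

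The guarantee concerns the average score of the machines, and it relies on the leverage limit in Assumption 4.2. The constants are large, and we have not tested the strategy on market data. For baskets of three or more stocks we have proved only lower bounds, and the minimax rate remains open.
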